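# When is the stochastic program bound for assemble-to-order inventory systems exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected assemble-to-order (ATO) systems with continuous review, divisible units and deterministic lead times. We determine when the stochastic program lower bound of Reiman and Wang equals the optimal cost for all compound Poisson demands and all divisions of the unit inventory costs into holding and backlog costs. This happens exactly for *nested* systems: costs are symmetric, the bill of materials is laminar, and a product that uses a component also uses every component with a shorter lead time. For these systems we give an optimal policy. Every other system contains one of four small subsystems, and has an instance in which no policy reaches the bound and every policy of base-stock type is suboptimal, whatever its allocation rule. Without cost symmetry, both gaps can be arbitrarily large factors.

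*Keywords:* Assemble-to-order (ATO); Inventory; Stochastic program; Optimal policy; Base-stock policy; Laminar family

## 1. Introduction

An assemble-to-order (ATO) system stocks components and turns them into products, without delay, after customers order. Components take time to replenish and may be shared among products. The manager must therefore decide both what to order and whom to serve, so as to minimize long-run average holding and backlog costs.

For one product the problem was solved by Rosling [9], by reduction to the serial system of Clark and Scarf [1]. His policy keeps the slowest component at a constant inventory position and coordinates the others with it. Much less is known for several products (see [10]). Doğru et al. [2] bound the cost of systems with identical lead times from below by a two-stage stochastic program (SP). They reach this bound in the W model when costs are symmetric or the SP solution has balanced capacity. Reiman and Wang [7] extend the bound to arbitrary deterministic lead times through a multi-stage SP, and ask when it can be reached. They answer positively for single-product systems, and for a symmetric generalized W model whose unique parts all have the same, longer, lead time. Lu et al. [3] study N and W systems with non-identical lead times and obtain optimal policies in cases with symmetric costs. Product structures that simplify allocation are identified in [4,13]. For general systems, SP-based policies are asymptotically optimal as lead times grow [6,8].

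The exact results above are sufficient conditions. They do not say how far Rosling's solution extends. Nor does the failure of one policy to reach the bound say whether another policy reaches it, or whether base-stock replenishment remains optimal under a better allocation rule.

This paper settles these questions at the level of system structure. We fix the bill of materials, the lead times and the unit inventory costs, and let the holding costs and the demand process vary. We show that three properties then coincide:

- the bound is always reached;
- a policy of base-stock type is always optimal;
- the system is nested.

Nested systems may have any number of products, levels of commonality and distinct lead times, and they include both examples of [7]. The obstructions to nestedness are versions of the four smallest models in the literature, the V, M, N and W systems. In particular, with identical lead times, base-stock replenishment is optimal in every instance if and only if costs are symmetric and the bill of materials is laminar.

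Section 2 describes the model. Section 3 recalls the SP and states the characterization. Section 4 constructs the optimal policy for nested systems. Section 5 treats the four obstructions and completes the proof.

## 2. The assemble-to-order model

We use the model of [7], with divisible units. There are $m$ products and $n$ components. A unit of product $i$ uses $a_{ij}\ge0$ units of component $j$. Let $A=(a_{ij})$, with columns $A_j$, and let $S_j=\{i:a_{ij}>0\}$. We assume that the system is *connected*, meaning that the graph joining each product to its components is connected. Component $j$ has lead time $\ell_j$. The distinct lead times are $L_K>\dots>L_1>L_0=0$, and the components with lead time $L_k$ form *class* $k$, $1\le k\le K$.

Cumulative demand $\mathbf D(t)$ is a compound Poisson process in $\mathbb R^m_+$ with finite mean, and $\mathbf D(t)=0$ for $t\le0$. Demands for different products may be dependent, and some may be zero. Let $\{\mathcal F_t\}$ be the filtration of $\mathbf D$, and write $\mathbf D(s,t]=\mathbf D(t)-\mathbf D(s)$.

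A *policy* is a pair of non-negative, non-decreasing, right continuous processes $\mathbf R(t)$ and $\mathbf Z(t)$, $t\ge0$. The amount $R_j(t)$ of component $j$ received by time $t$, including initial stock, is $\mathcal F_{t-\ell_j}$ measurable. The demand $\mathbf Z(t)$ served by time $t$ is $\mathcal F_t$ measurable. Inventories and backlogs must satisfy
$$\mathbf I(t)=\mathbf R(t)-A'\mathbf Z(t)\ge0,\qquad \mathbf B(t)=\mathbf D(t)-\mathbf Z(t)\ge0. \tag{1}$$

Let $\mathbf h>0$ and $\mathbf b>0$ be the holding and backlog cost vectors, and let $\mathbf c=\mathbf b+A\mathbf h$ be the vector of *unit inventory costs*. In terms of the net inventory $\mathbf N=\mathbf R-A'\mathbf D=\mathbf I-A'\mathbf B$, the cost rate is
$$C(t)=\mathbf h'\mathbf I(t)+\mathbf b'\mathbf B(t)=\mathbf h'\mathbf N(t)+\mathbf c'\mathbf B(t). \tag{2}$$
The cost of a policy is $\limsup_{T\to\infty}T^{-1}\int_0^T\mathbf E[C(t)]\,dt$. Let $C^*$ be its infimum over all policies.

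A policy is *of base-stock type* if it has the following two properties.

- **(B1)** Each component $j$ of class $K$ follows a base-stock policy: $R_j(t)=(A_j'\mathbf D(t-L_K)+s_j)^+$ for a constant $s_j$.
- **(B2)** Nothing is ordered once demand has been absent for $L_K$ time units. That is, if $0\le u<t$ and $\mathbf D(u-L_K,t]=0$, then $R_j(t+\ell_j)=R_j(u+\ell_j)$ for all $j$.

Allocation is unrestricted. Up to start-up conventions, this class contains independent base-stock policies [5], Rosling's policy and the policy of [6]. It also contains every order-up-to policy whose inventory position targets are fixed functions of the demands in the lead time windows observed so far. Let $C^B$ be the infimum of the cost over the class.

By a *system* we mean a triple $(A,\boldsymbol\ell,\mathbf c)$ with $\mathbf c>0$. An *instance* of the system consists of a demand process and a vector $\mathbf h>0$ with $\mathbf b=\mathbf c-A\mathbf h>0$.

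## 3. Stochastic program and characterization

Let $\mathbf D^k$ be distributed as the demand in an interval of length $L_k-L_{k-1}$. Let $A^k$ and $\mathbf u^k$ denote the parts of $A$ and $\mathbf u\in\mathbb R^n$ that belong to class $k$. Define
$$\Phi^0(\mathbf u)=\min\{\mathbf h'\mathbf u+\mathbf c'\mathbf B:\ \mathbf B\ge0,\ \mathbf u+A'\mathbf B\ge0\} \tag{3}$$
and, for $1\le k\le K$,
$$\begin{aligned}
\Psi^k(\mathbf u^k,\dots,\mathbf u^K)&=\mathbf E\big[\Phi^{k-1}(\mathbf u^k-(A^k)'\mathbf D^k,\dots,\mathbf u^K-(A^K)'\mathbf D^k)\big],\\
\Phi^k(\mathbf u^{k+1},\dots,\mathbf u^K)&=\min_{\mathbf u^k}\Psi^k(\mathbf u^k,\dots,\mathbf u^K).
\end{aligned} \tag{4}$$
These functions are convex and Lipschitz. By (2), $\Phi^0(\mathbf u)$ is at least a positive multiple of $\|\mathbf u\|$, so they are also coercive and the minima are attained. Put $\underline C=\Phi^K$.

This number is the bound of [7, Theorem 1], in the form obtained in [6, Theorem 2]. Indeed, after translation by the initial backlog $\alpha$, the SP of [7] is (3)–(4) with additional lower bounds on the variables, and these recede as $\alpha\uparrow\infty$. The resulting decreasing limit commutes with each infimum and, by monotone convergence, with each expectation.

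Fix $t\ge L_K$. Call a pair of random vectors $(\mathbf R(t),\mathbf Z(t))$ a *relaxed solution* if it satisfies (1) and the measurability requirements at that one time. Conditioning successively at $t-L_1,\dots,t-L_K$, as in [7], shows that $\underline C$ is the least value of $\mathbf E[C(t)]$ over relaxed solutions. Hence
$$\underline C\le C^*\le C^B.$$

A system is *nested* if it satisfies three conditions.

- **(N1) Symmetric costs.** For each $j$, the ratio $c_i/a_{ij}$ is the same for all $i\in S_j$.
- **(N2) Laminar bill of materials.** Any two sets $S_j$ and $S_l$ are disjoint, or one contains the other.
- **(N3) Ordered lead times.** If $\ell_j<\ell_l$, then $S_l\subseteq S_j$.

Under (N1) we can rescale the units of products, and then of components, so that $\mathbf c=\mathbf 1$ and $A$ is a 0–1 matrix. We always do so.

A *subsystem* is obtained by deleting products and components, keeping the remaining entries of $A$, $\boldsymbol\ell$ and $\mathbf c$. The four obstructions are as follows.

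| System | Components used by each product | Costs | Lead times |
|---|---|---|---|
| V | $\{1\},\ \{1\}$ | not symmetric | arbitrary |
| M | $\{1,2\},\ \{1\},\ \{2\}$ | symmetric | $\ell_1=\ell_2$ |
| N | $\{1,2\},\ \{1\}$ | symmetric | $\ell_2<\ell_1$ |
| W | $\{0,1\},\ \{0,2\}$ | symmetric | $\ell_0\le\ell_1<\ell_2$ |

**Theorem 1.** *For a connected system, the following statements are equivalent.*

1. *The system is nested.*
2. *It has no V, M, N or W subsystem.*
3. *$C^*=\underline C$ in every instance.*
4. *$C^B=C^*$ in every instance.*

*If they hold, the policy of Section 4 is of base-stock type and has $\mathbf E[C(t)]=\underline C$ for all $t\ge L_K$. If they fail, there is an instance with bounded order sizes in which*
$$\underline C<C^*<C^B. \tag{5}$$
*If (N1) fails, then for every $r\ge1$ the instance can be chosen so that $C^*>r\underline C$ and $C^B>rC^*$.*

**Remark.** Statements 3 and 4 concern all instances of a system. A system that is not nested may still reach the bound in particular instances, as the balanced capacity case of [2] shows. The instances that we construct give positive demand to the products of one obstruction and zero demand to all others. They depend on the lead times, so there is no conflict with [6,8].

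We begin the proof with its combinatorial part.

**Lemma 2.** *A system that violates (N1) has a V subsystem. A connected system that satisfies (N1) but is not nested has an M subsystem, an N subsystem, or a W subsystem with $\ell_2=L_K$.*

**Proof.** The first claim is immediate. Suppose that (N1) holds and there is no M or N subsystem. The absence of N means that
$$\ell_j<\ell_l\ \text{ and }\ S_j\cap S_l\ne\emptyset\quad\Longrightarrow\quad S_l\subseteq S_j. \tag{6}$$
Two components violating (N2) would thus have equal lead times and yield an M subsystem. So (N2) holds, and (N3) fails for a pair with $\ell_j<\ell_l$ and $S_j\cap S_l=\emptyset$.

If $\ell_l<L_K$, take a component $j^*$ of class $K$. By (6), $S_{j^*}$ cannot meet both $S_j$ and $S_l$. Pairing $j^*$ with one that it misses, we may assume $\ell_l=L_K$.

By (N2) and connectedness, some component $0$ is used by all products, and (6) gives $\ell_0\le\ell_j$. Components $0,j,l$, with one product from each of $S_j$ and $S_l$, form the required W subsystem. □

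## 4. A policy that reaches the lower bound in nested systems

Throughout this section the system is nested. As in [7], and in Veinott's theory of myopic policies [12], the task is to show that the SP targets can be followed at all times.

Write $\mathbf x(S)=\sum_{i\in S}x_i$. Call a set $J$ of components a *packing* if the sets $S_j$, $j\in J$, are pairwise disjoint. The empty set is a packing. Let
$$\psi(\mathbf u)=\max\Big\{-\sum_{j\in J}u_j:\ J\text{ is a packing}\Big\}.$$
The next lemma is a standard property of laminar constraints. See [13] for polymatroids in ATO models and [4] for no-holdback allocation.

**Lemma 3.** *Every coordinatewise minimal feasible $\mathbf B$ in (3) has $\mathbf 1'\mathbf B=\psi(\mathbf u)$. Hence $\Phi^0(\mathbf u)=\mathbf h'\mathbf u+\psi(\mathbf u)$.*

**Proof.** Feasibility gives $\mathbf B(S_j)\ge-u_j$ for all $j$, so $\mathbf 1'\mathbf B\ge\psi(\mathbf u)$. If $\mathbf B$ is minimal, each $i$ with $B_i>0$ lies in a set $S_j$ whose constraint is tight. By (N2), the maximal tight sets are disjoint. Summing over them gives $\mathbf 1'\mathbf B\le\psi(\mathbf u)$. □

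In the next two lemmas, $\mathbf u$ stands for $(\mathbf u^{k+1},\dots,\mathbf u^K)$. The first shows that a target never falls faster than demand depletes the inventory position.

**Lemma 4.** *Let $k<K$, and let $P$ be the set of products that use a component of class greater than $k$. Then $\Psi^k(\cdot,\mathbf u)$ has a least minimizer $\mathbf f^k(\mathbf u)$. If $\mathbf d\in\mathbb R^m_+$ and*
$$\tilde u_j\ge u_j-\mathbf d(S_j)\quad\text{for all $j$ of class greater than $k$}, \tag{7}$$
*then $\mathbf f^k(\tilde{\mathbf u})\ge\mathbf f^k(\mathbf u)-\mathbf d(P)\mathbf 1$.*

**Proof.** Put $\delta=\mathbf d(P)$. We claim that each of the functions $H=\Phi^0,\Psi^1,\Phi^1,\dots,\Psi^k$ satisfies
$$H(\mathbf p,\mathbf u)+H(\mathbf q,\tilde{\mathbf u})\ge H(\mathbf p\wedge(\mathbf q+\delta\mathbf 1),\mathbf u)+H((\mathbf p-\delta\mathbf 1)\vee\mathbf q,\tilde{\mathbf u}) \tag{8}$$
whenever (7) holds. Here $\mathbf p$ and $\mathbf q$ are arbitrary values of the arguments of $H$ in classes at most $k$.

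By (N3), every component $j$ of class at most $k$ has $S_j\supseteq P$. A packing that contains it therefore contains nothing else, so
$$\psi(\mathbf p,\mathbf u)=\max\{\psi_>(\mathbf u),\ \max_j(-p_j)\},$$
where $\psi_>$ is the maximum over packings in classes greater than $k$. By (7), $\psi_>(\tilde{\mathbf u})\le\psi_>(\mathbf u)+\delta$. With $x=\psi(\mathbf p,\mathbf u)$ and $y=\psi(\mathbf q,\tilde{\mathbf u})$, it follows that
$$\psi(\mathbf p\wedge(\mathbf q+\delta\mathbf 1),\mathbf u)\le x\vee(y-\delta),\qquad \psi((\mathbf p-\delta\mathbf 1)\vee\mathbf q,\tilde{\mathbf u})\le(x+\delta)\wedge y.$$
The right-hand sides add up to $x+y$. The linear terms of $\Phi^0$ contribute equally to both sides of (8), so (8) holds for $\Phi^0$.

A common translation of the arguments preserves (7) and commutes with $\wedge$ and $\vee$. Thus (8) passes from $\Phi^{l-1}$ to $\Psi^l$. For $l<k$ it passes from $\Psi^l$ to $\Phi^l$, by inserting minimizers on the left-hand side. This proves the claim.

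Taking $\mathbf d=0$ and $\tilde{\mathbf u}=\mathbf u$ shows that $\Psi^k(\cdot,\mathbf u)$ is submodular. Its minimizers form a compact sublattice and have a least element [11]. Now take $\mathbf p=\mathbf f^k(\mathbf u)$ and $\mathbf q=\mathbf f^k(\tilde{\mathbf u})$ in (8). Then $\mathbf p\wedge(\mathbf q+\delta\mathbf 1)$ also minimizes $\Psi^k(\cdot,\mathbf u)$, so $\mathbf p\le\mathbf q+\delta\mathbf 1$. □

In particular, $\mathbf f^k$ is Lipschitz, hence measurable.

**Lemma 5.** *If $1\le k\le K$ and $\mathbf u\ge0$, then every minimizer $\mathbf p$ of $\Psi^k(\cdot,\mathbf u)$ is non-negative.*

**Proof.** Suppose not. Among the components of class $k$ with $p_j<0$, choose $j$ with $S_j$ minimal, and put $\eta=-p_j$. Let $\mathbf N$ be the final net inventory under optimal later decisions, and let $\mathbf X$ be the demand over the remaining $L_k$ time units. For a component $l$ of class at least $k$, $N_l$ is its entry in $(\mathbf p,\mathbf u)$ minus $\mathbf X(S_l)$.

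Let $J$ consist of the components $l$ of class at most $k$ with $S_l\supseteq S_j$. Increase the decision for each of them by $\eta$ in every scenario. A product in $S_j$ uses all of $J$ and has positive backlog cost, so $\mathbf h'\mathbf N$ rises by less than $\eta$.

A packing that meets $J$ loses $\eta$ in value. Consider a packing that does not meet $J$. By (N2), (N3) and the choice of $j$, each member $l$ with $S_l\cap S_j\neq\emptyset$ has $S_l\subseteq S_j$, class at least $k$, and a non-negative entry in $(\mathbf p,\mathbf u)$. These members together contribute at most $\mathbf X(S_j)$. They could be replaced by $j$, which contributes $\mathbf X(S_j)+\eta$. So the value of this packing was already at most $\psi(\mathbf N)-\eta$.

Thus $\psi(\mathbf N)$ falls by at least $\eta$, contradicting optimality. □

We now define the policy. Let $\mathbf f^K$ minimize $\Psi^K$. For $t\ge0$ set
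$$\begin{aligned}
\mathbf R^K(t)&=(A^K)'\mathbf D(t-L_K)+\mathbf f^K,\\
\mathbf R^k(t)&=(A^k)'\mathbf D(t-L_k)+\mathbf f^k(\mathbf u_k(t)),\qquad k=K-1,\dots,1,
\end{aligned} \tag{9}$$
where $\mathbf u_k(t)$ has entries $R_j(t)-A_j'\mathbf D(t-L_k)$ for the components $j$ of class greater than $k$. In words, at time $t-L_k$ the inventory positions of class $k$ are set to a target that depends on the net supply of slower components due by time $t$. Allocation is without holdback: after each demand or delivery, products are served in any fixed order until no more can be served.

**Proposition 6.** *In every instance of a nested system, this policy is feasible, is of base-stock type, and has $\mathbf E[C(t)]=\underline C$ for all $t\ge L_K$.*

**Proof.** The vector $\mathbf R^k(t)$ is a fixed function of $\mathbf D(t-L_K),\dots,\mathbf D(t-L_k)$. It is therefore $\mathcal F_{t-L_k}$ measurable, piecewise constant and right continuous, and (B2) holds. Lemma 5 gives $\mathbf R(0)\ge0$ by downward induction on $k$. In particular $\mathbf f^K\ge0$, so (B1) holds.

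The process $\mathbf R^K$ is non-decreasing. Suppose the same is true of all classes greater than $k$. For $s<t$, the vectors $\mathbf u=\mathbf u_k(s)$ and $\tilde{\mathbf u}=\mathbf u_k(t)$ satisfy (7) with $\mathbf d=\mathbf D(s-L_k,t-L_k]$. For $j$ in class $k$, Lemma 4 and (N3) give
$$R_j(t)-R_j(s)\ge\mathbf d(S_j)-\mathbf d(P)\ge0.$$
So the policy is feasible.

Allocation without holdback leaves $\mathbf B(t)$ minimal in (3) with $\mathbf u=\mathbf N(t)$. By Lemma 3, $C(t)=\Phi^0(\mathbf N(t))$. Each decision in (9) attains the corresponding minimum in (4), so $\mathbf E[C(t)]=\underline C$. □

If $A$ is a 0–1 matrix in the original units and order sizes are integers, the same proofs apply with the minimizations in (4) restricted to integer vectors. They then yield a policy that is optimal among integer-valued policies.

## 5. Systems in which the lower bound cannot be reached

We now construct an instance satisfying (5) for each obstruction. In both examples below, $L_K$ in (B1) and (B2) is the longest lead time of the system that contains the obstruction.

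We need a time average that is linear. For a process with $\int_0^T\mathbf E|X(t)|\,dt=O(T)$, let $\langle X\rangle$ be the limit of $r\int_0^\infty e^{-rt}\mathbf E[X(t)]\,dt$ as $r\downarrow0$ along a fixed ultrafilter. This average is monotone, is invariant under time shifts, and ignores bounded time intervals. Under a policy of finite cost, $\langle C\rangle$ is at most that cost. Moreover, since $\mathbf R=\mathbf N+A'\mathbf D$,
$$\langle R_j(\cdot+\delta)-R_j(\cdot)\rangle=\delta A_j'\mathbf E[\mathbf D(1)]. \tag{10}$$

**Example 1** (*V, M and N systems*). Let product 0 be the product with the smaller ratio $c_i/a_{i1}$ in V, and the product that uses both components in M and N. The others, called *urgent*, are product 1 and, in M, product 2. Urgent product $i$ uses only component $i$, whose lead time is $L=\ell_1$. Put $\theta=\ell_2$ in N, and $\theta=0$ otherwise. In N, set $D_2=B_2=0$. In V, choose units so that $a_{01}=a_{11}=1$ and $c_0=1<c_1$.

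Orders for the products arrive in independent Poisson streams of a common rate $\lambda>0$, chosen so that $e^{-2\lambda L}\ge3/4$. Urgent orders have size 1, and orders for product 0 have size $Q$. Take $h_1=1-\beta$ in V, and $h_1=h_2=(1-\beta)/2$ in M and N. In each case $b_0=\beta$.

Since product 0 can wait cheaply, it pays to spread the supply for its orders over a long period and let urgent products draw on that flow. Condition (B2) rules this out.

**Proposition 7.** *For sufficiently large $Q$, and then sufficiently small $\beta>0$, Example 1 satisfies (5). In V, for any $r\ge1$, they can be chosen so that $C^*>r\underline C$ and $C^B>rC^*$.*

**Proof.** Let $C_0$ be the cost rate at $\beta=0$. It equals $I_1+(c_1-1)B_1$ in V, and $(I_1+I_2+B_1+B_2)/2$ in M and N. Then
$$(1-\beta)C_0\le C\le C_0+\beta\mathbf 1'\mathbf B. \tag{11}$$

*Step 1: avoidable cost.* In V, put $X=0$ and $\Lambda=I_1+B_1$. In M and N, put
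$$\begin{aligned}
X(t)&=D_1(t-\ell_2,t]-D_2(t-\ell_2,t],\\
y(t)&=R_1(t)-R_2(t)-D_1(t-\ell_2)+D_2(t-\ell_2),\\
w&=\min(I_1+B_2,\ I_2+B_1),\qquad \Lambda=|y|+2w.
\end{aligned}$$
Since $(I_1+B_2)-(I_2+B_1)=y-X$, we have $2C_0=|y-X|+2w$. The variables $y(t)$ and $X(t)$ are independent, and $\mathbf P(X(t)=0)\ge3/4$. Hence $\mathbf E|y-X|\ge\mathbf E|X|+\mathbf E|y|/2$. In all three systems, therefore,
$$\mathbf E[C_0(t)]\ge v+\gamma\,\mathbf E[\Lambda(t)],\qquad t\ge L, \tag{12}$$
where $v=\mathbf E|X(L)|/2$ and $\gamma>0$ do not depend on $Q$, $\beta$ or the policy.

*Step 2: lower bounds.* Let $u\ge2L_K$ and $0<\delta\le L-\theta$. Let $G$ be the event that no demand arrives in $(u-2L_K,u]$. Let $H$ be the event that each urgent product is ordered in $(u,u+\delta]$. Let $\rho(u)$ be the total amount of components with lead time $L$ received in $(u+\theta,u+\theta+\delta]$. We claim that on $G\cap H$,
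$$\Lambda(u+\theta)+\Lambda(u+\theta+\delta)+\rho(u)\ge1. \tag{13}$$

In V, this follows from $B_1(u+\delta)\ge1-I_1(u)-\rho(u)$.

In M, both $B_1(u+\delta)$ and $B_2(u+\delta)$, and hence $w(u+\delta)$, are at least $1-I_1(u)-I_2(u)-\rho(u)$. On $G$ we have $X(u)=0$, so $I_1(u)+I_2(u)\le2C_0(u)=\Lambda(u)$.

In N, $R_2$ is non-decreasing, so $y(u+\theta+\delta)-y(u+\theta)\le\rho(u)-1$. This proves (13).

Both $G$ and $\rho(u)$ are $\mathcal F_u$ measurable, and $H$ is independent of $\mathcal F_u$. Thus
$$2\langle\Lambda\rangle\ge\mathbf P(H)\big(\mathbf P(G)-\langle\rho\,1_G\rangle\big). \tag{14}$$

Under (B2), $\rho=0$ on $G$. Taking $\delta=L-\theta$ then gives a positive bound that does not depend on $Q$. For an arbitrary policy of finite cost, (10) gives $\langle\rho\rangle\le2\lambda(Q+1)\delta$, and we take $\delta$ so small that this is at most $\mathbf P(G)/2$. By (11), (12) and (14),
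$$C^B\ge(1-\beta)(v+\gamma_0),\qquad C^*\ge(1-\beta)(v+\gamma_Q). \tag{15}$$
Here $\gamma_0>0$ is independent of $Q$ and $\beta$, and $\gamma_Q>0$ is independent of $\beta$.

*Step 3: a policy that spreads supply.* With $i$ ranging over urgent products, define
$$F(t)=Q^{-1/2}\int_{t-L-\sqrt Q}^{t-L}D_0(u)\,du,\qquad Y_i(t)=D_i(t-L,t-\theta],\qquad Y=\max_iY_i,$$
and set
$$\begin{aligned}
R_i(t)&=F(t)+D_i(t-L),\\
Z_0(t)&=\sup_{0\le u\le t}\,[F(u)-Y(u)],\\
Z_i(t)&=\min\{D_i(t-\theta),\ R_i(t)-Z_0(t)\}.
\end{aligned}$$
In N, also set $R_2(t)=Z_0(t)$, which is $\mathcal F_{t-\theta}$ measurable.

Since $F(u)-Y(u)=\min_i[R_i(u)-D_i(u-\theta)]$, for $s<t$ we have
$$Z_0(t)\le\max\{Z_0(s),\ R_i(t)-D_i(s-\theta)\}.$$
It follows that $Z_i(t)\ge Z_i(s)$. All the processes start at zero and $Z_0\le F\le D_0$, so the policy is feasible.

Let $\zeta=Z_0-F+Y$, so that $0\le\zeta\le Y$. Then
$$I_i=(Y-Y_i-\zeta)^+,\qquad B_i=D_i(t-\theta,t]+(Y-Y_i-\zeta)^-,$$
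and consequently $C_0\le|X|/2+c_1\zeta$.

We have $\zeta(t)=0$ whenever $Y$ is constant on $[t-Q^{-1/4},t]$ and $F$ increases by at least $Y(t)$ over this interval. The increase is at least $Q^{1/4}$ if product 0 is ordered in $(t-L-\sqrt Q,\ t-L-Q^{-1/4}]$. Hence $\mathbf P(\zeta(t)>0)\to0$ as $Q\to\infty$, uniformly in $t\ge L+\sqrt Q$. The law of $Y(t)$ is fixed and integrable, so $\mathbf E[\zeta(t)]\to0$ uniformly as well.

Replacing $Z_0(t)$ by $F(t)-Y(t)$ gives a relaxed solution with $C_0=|X|/2$. For fixed $Q$, the expected backlogs of both constructions are bounded in $t$. By (11),
$$\limsup_{\beta\downarrow0}\underline C\le v,\qquad \limsup_{\beta\downarrow0}C^*\le v+\epsilon_Q,$$
where $\epsilon_Q\to0$ as $Q\to\infty$. Together with (15), this proves (5). In V we have $v=0$, which gives the last claim. □

**Example 2** (*W system*). Product $i=1,2$ uses components $0$ and $i$, and $\ell_0\le\ell_1<\ell_2=L_K$. Put $\Delta=\ell_2-\ell_1$. Order vectors $(0,1)$, $(1,0)$ and $(1,2)$ arrive in independent Poisson streams with rates $1$, $\varepsilon$ and $\varepsilon$. We call those of the last kind *joint orders*.

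For $t\ge\ell_2$, let $U=U(t)=D_2(t-\ell_2,t-\ell_1]$. Let $E$ be the event that $D_1(t-\ell_1,t-\ell_0]=0$ and $D_1(t-\ell_0,t]\ge1$. Define
$$p_k=\mathbf P(U=k),\qquad \kappa_k=\mathbf P(E,\ D_2(t-\ell_1,t]=k),\qquad \omega=p_0\kappa_0,$$
and choose the holding costs so that
$$\begin{aligned}
h_0&=\mathbf P(D_1(\ell_0)\ge1),\\
h_0+h_1&=\mathbf P(D_1(\ell_1)\ge1)+\omega,\\
h_0+h_2&=\mathbf P(D_2(\ell_2)\ge2)+p_0\kappa_1+p_1(\kappa_0-\omega/2).
\end{aligned} \tag{16}$$

As $\varepsilon\downarrow0$, $p_0$ and $p_1$ have positive limits, while $h_0$, $h_1$, $\kappa_0$ and $\omega$ are of exact order $\varepsilon$. The cost $h_2$ tends to the probability that a Poisson variable with mean $\ell_2$ is at least 2. We can therefore fix $\varepsilon\in(0,1)$ so small that $\mathbf h>0$, $h_0+h_1+h_2<1$, $32\varepsilon\Delta\le p_0p_1$, and
$$\begin{gathered}
h_1\ge\mathbf P(D_1(\ell_1)\ge2),\qquad h_2\ge\mathbf P(D_2(\ell_2)\ge3),\\
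h_0+h_2\le\mathbf P(D_2(\ell_2)\ge1),\qquad h_0\le\mathbf P(D_2(\ell_0)\ge2).
\end{gathered} \tag{17}$$

With these costs, a second unit of component 2 is worth having when component 1 is already in stock. Just after a joint order it is not.

**Proposition 8.** *Example 2 satisfies (5).*

**Proof.** *Step 1: eliminating the common component.* Put $\rho=R_1+R_2-R_0$ and $T=N_1^++N_2^+$. The total backlog is at least $\max(-N_0,\ N_1^-+N_2^-)$, so by (2),
$$C\ge\sum_{i=1}^2\big[(h_0+h_i)N_i+N_i^-\big]+(\rho-T)^+-h_0\rho.$$
Minimizing over $\mathcal F_{t-\ell_0}$ measurable $\rho$ gives
$$\mathbf E[C(t)]\ge\sum_{i=1}^2\mathbf E\big[(h_0+h_i)N_i+N_i^-\big]-\mathbf E[\Gamma], \tag{18}$$
where
$$\Gamma=\max_{z}\big\{h_0z-\mathbf E[(z-T)^+\mid\mathcal F_{t-\ell_0}]\big\}=\int_0^\infty\big(h_0-\mathbf P(T\le z\mid\mathcal F_{t-\ell_0})\big)^+dz.$$

Any feasible $R_1,R_2$ can be completed to a policy that attains (18). To see this, let $Y_i=R_i\wedge D_i$, so that $\rho-T=Y_1+Y_2-R_0$. Take $R_0(t)$ to be the least conditional $(1-h_0)$-quantile of $Y_1(t)+Y_2(t)$ given $\mathcal F_{t-\ell_0}$. This is a continuous non-decreasing function of $R_i(t)$ and $D_i(t-\ell_0)$, $i=1,2$, so $R_0$ is feasible. Next, fill the jumps of the monotone path $(Y_1,Y_2)$ by line segments. Let $\mathbf Z(t)$ be the point on this path whose coordinates sum to $R_0(t)\wedge(Y_1(t)+Y_2(t))$. This allocation is feasible and attains the bound on the total backlog.

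*Step 2: restricting the inventory positions.* Let $x(t)=R_1(t)-D_1(t-\ell_1)$ and $s(t)=R_2(t)-D_2(t-\ell_2)$. The variable $\Gamma$ is non-decreasing and $h_0$-Lipschitz in each of $x$ and $s$. Conditionally on the information at the respective ordering times, the two terms of the sum in (18) have slopes
$$h_0+h_1-\mathbf P(D_1(\ell_1)>x)\qquad\text{and}\qquad h_0+h_2-\mathbf P(D_2(\ell_2)>s).$$
By (17), these slopes are at least $h_0$ for $x>1$ and $s>2$, and at most $0$ for $x<0$ and $s<1$. So projecting $x$ onto $[0,1]$ and $s$ onto $[1,2]$ does not increase the right-hand side of (18).

The projection preserves feasibility, since each new $R_i$ is the median of three non-decreasing processes. Under (B1) it makes $s$ constant. From now on, $s=1+\sigma$ with $x,\sigma\in[0,1]$, and policies are completed as in Step 1.

*Step 3: the cost.* By (17), $\mathbf P(N_2^+=0\mid\mathcal F_{t-\ell_0})\ge h_0$. If $D_1(t-\ell_1,t-\ell_0]>0$, then $N_1^+=0$ and so $\Gamma=0$. Otherwise the integrand of $\Gamma$ vanishes for $z\ge x$. For $z<x$, by the choice of $h_0$, it is the conditional probability that $D_1(t-\ell_0,t]\ge1$ and $N_2^+>z$. Therefore
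$$\mathbf E[\Gamma]=\mathbf E[1_E\,(x\wedge N_2^+)]=\mathbf E\big[1_{\{U=0\}}(\kappa_0x+\kappa_1(x\wedge\sigma))+1_{\{U=1\}}\kappa_0(x\wedge\sigma)\big].$$

The sum in (18) is affine in $\mathbf E[x]$ and $\mathbf E[\sigma]$, with slopes determined by (16). Since $\sigma(t)$ is independent of $U(t)$, we obtain $\mathbf E[C(t)]=v+\mathbf E[g(t)]$, where $v$ is a constant and
$$g=\begin{cases}(\kappa_0-\omega)(1-x)+\kappa_1(\sigma-x)^+,&U=0,\\ \omega(x-\sigma/2)+\kappa_0(\sigma-x)^+,&U=1,\\ \omega x,&U\ge2.\end{cases} \tag{19}$$
Because $\kappa_0\ge\omega$, we have $g\ge0$ always, and $g\ge\omega\sigma/2$ when $U=1$. The relaxed solution $\sigma=0$, $x=1_{\{U=0\}}$ has $g=0$. Hence $\underline C\le v$.

*Step 4: the bound is not reached.* Dropping the terms in $(\sigma-x)^+$ from (19) gives
$$g\ge\omega1_{\{U\ge1\}}-\tfrac12\omega\sigma1_{\{U=1\}}+\kappa_0(1-x)(1_{\{U=0\}}-p_0).$$
The last term would have mean zero if $x(t)$ were replaced by $x(t-\Delta)$, which is $\mathcal F_{t-\ell_2}$ measurable.

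Monotonicity of $R_1$ gives $x(t-\Delta)-x(t)\le D_1(t-\ell_2,t-\ell_1]$. The right-hand side has mean $2\varepsilon\Delta$, and the left-hand side has time average zero. So $\langle|x-x(\cdot-\Delta)|\rangle\le4\varepsilon\Delta$. Since $4\varepsilon\Delta\kappa_0\le\omega p_1/8$, it follows that
$$\langle g\rangle\ge\omega\big(1-p_0-\tfrac12p_1\langle\sigma\rangle-\tfrac18p_1\big)\ge\tfrac38\omega p_1. \tag{20}$$
Thus $C^*>v\ge\underline C$.

*Step 5: a constant $\sigma$ is not optimal.* The policy $x\equiv\sigma\equiv1$ has $\mathbf E[g]=\omega(1-p_0-p_1/2)$. By (20), any policy with constant $\sigma\le1/2$ costs at least $\omega p_1/8$ more.

Now consider a policy with constant $\sigma>1/2$. Mark each joint order that has no other joint order in the preceding $2\ell_2$ time units. Fix $\tau\in(0,\ell_2)$. For each marked order, arriving at time $\nu$, make the following changes.

- On $[\nu+\ell_1,\ \nu+\ell_2)$, set $x=0$.
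- On $[\nu+\ell_2,\ \nu+\ell_2+\tau)$, set $\sigma=0$. If $U_0=D_2(\nu,\nu+\Delta]$ is positive, also set $x=0$ there.

The intervals for different marked orders are disjoint, and the changes use only information available at the ordering times. The new processes $R_i$ are non-decreasing, because each initial reduction of $x$ or $\sigma$ is at most 1 and is absorbed by the joint order. Let $\tilde g$ be the new value of (19).

On the first interval $U\ge2$, so $\tilde g=0\le g$. Fix a time $t$ in the second interval. If $U(t)=U_0$, then $\tilde g\le g$. If $U(t)=U_0=1$, then $\tilde g=0$ while $g\ge\omega/4$. In all cases $\tilde g\le\kappa_0$. Given $\mathcal F_\nu$, the event $U_0=1$ has probability $p_1$, and the event $U(t)\ne U_0$ has probability at most $4\tau$. Hence
$$\mathbf E[g(t)-\tilde g(t)\mid\mathcal F_\nu]\ge\tfrac14\omega(p_1-4\tau)-4\tau\kappa_0\ge\tfrac18\omega p_1$$
for a sufficiently small $\tau$ that does not depend on the policy.

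Marked orders occur at rate $\varepsilon e^{-2\varepsilon\ell_2}$, so the cost falls by at least $\varepsilon e^{-2\varepsilon\ell_2}\tau\omega p_1/8$. The improvement is uniform in both ranges of $\sigma$, so $C^B>C^*$. □

**Proof of Theorem 1.** Conditions (N1)–(N3) pass to subsystems and fail for each obstruction. With Lemma 2, this shows that statements 1 and 2 are equivalent. Proposition 6 gives statements 3 and 4 for nested systems. It remains to construct the asserted instances for a system that is not nested.

If (N1) fails at component $j$, choose a V subsystem on $j$ whose product 0 minimizes $c_i/a_{ij}$ over $S_j$. Otherwise, choose the subsystem given by Lemma 2. Take the instance of Proposition 7 or 8, and denote its values by $\underline C_0$, $C^*_0$ and $C^B_0$.

Extend this instance by giving the deleted products zero demand and the deleted components holding cost $\eta>0$. Denote the resulting values by $\underline C_\eta$, $C^*_\eta$ and $C^B_\eta$. For small $\eta$, all backlog costs are positive. In the V case this follows from the choice of product 0. In the other cases $\mathbf c=\mathbf 1$, $A$ is a 0–1 matrix, and the retained holding costs sum to less than 1.

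A policy for the full system restricts to a policy for the subsystem, and restriction preserves (B1) and (B2). The retained backlog costs differ by $O(\eta)$ between the two instances. Hence
$$C^*_\eta\ge(1-O(\eta))\,C^*_0,\qquad C^B_\eta\ge(1-O(\eta))\,C^B_0.$$

Conversely, take a policy or a relaxed solution for the subsystem, and a constant $q>0$. Replace each retained $Z_i(t)$ by $Z_i(t)\wedge(D_i(t-L_K)+q)$, and set $Z_i=0$ for the deleted products. Supply each deleted component according to $R_j(t)=\sum_ia_{ij}(D_i(t-L_K)+q)$, with the sum over retained products. The result is a policy, or a relaxed solution, for the full system. By (2), its expected cost rate exceeds the original one by at most
$$\sum_ic_i\,\mathbf E[(D_i(L_K)-q)^+]+O(\eta q).$$

Letting $\eta\downarrow0$ and then $q\to\infty$, we conclude that
$$\limsup_{\eta\downarrow0}\underline C_\eta\le\underline C_0,\qquad \lim_{\eta\downarrow0}C^*_\eta=C^*_0,\qquad \liminf_{\eta\downarrow0}C^B_\eta\ge C^B_0.$$
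The strict inequalities of Propositions 7 and 8 therefore hold in the full system for small $\eta$. □

We close by returning to the generalized W model of [7]. Reiman and Wang observe that their policy can miss the bound when the common part has the longer lead time. That system contains an N subsystem, so in some instances every policy misses the bound. Their other two assumptions are needed as well: unequal unit inventory costs produce a V subsystem, and unequal lead times among the slower unique parts produce a W subsystem. In each case, Theorem 1 shows that a policy that is optimal in every instance must give up (B1) or (B2).
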